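# Rare Explosions in Deep ResNets: Sharp Tails and a Phase Diagram for Convergence in Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chizat proved that a trained ResNet of depth $L$, hidden width $M$ and embedding dimension $D$ stays within $O(1/L+\sqrt{D/(LM)})$ of its Neural Mean ODE with high probability. He conjectured that rare explosions rule out bounds in expectation. We determine how far this mode of convergence can be strengthened, for Gaussian initialization and $D=O(M)$. With his clipping, the error after $k$ gradient steps is subgaussian down to probability $e^{-LM}$. At probability $e^{-tLM}$, $1\le t\le L$, it is a tower of $k+1$ discrete exponentials of $\Theta(t)$. For softplus, the $q$-th moment of the error vanishes above the width $M_*=q\kappa_k\sigma_u\sigma_vL^{k-1}$ and exceeds $\exp(cL^{k+1})$ below it. The constant $\kappa_k$ is explicit and equals $4^k$ for plain gradient descent. For GELU and SiLU we locate the threshold within a factor $1.13$. Moments diverge even for $\tanh$, whose forward pass is bounded linearly by the weights. The mechanism is then different, the critical width has order $L^{k-2}$ for bounded $D$, and clipping the backward pass removes the divergence.

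## 1 Introduction

Large-size limits are used to predict how residual networks train and to choose their shapes. For two-layer perceptron blocks in the maximal local update regime, Chizat [1] showed that a bounded number of steps of clipped gradient descent (GD) follows a *Neural Mean ODE*, with error $O(1/L+\sqrt{D/(LM)})$. The product $LM$ acts as an effective width, so depth can replace width.

This bound holds with probability $1-\delta$ for $\delta>e^{-M}$. It says nothing about averages over initializations, such as the expected training loss. In the comments on [1, Theorem 3], Chizat conjectures that rare explosions make bounds in expectation impossible without stronger clipping. Our subject is the resulting question:

*Up to which confidence level, and for which moments, does the Mean ODE describe a trained ResNet?*

We find that the effective width $LM$ governs the confidence level, but not the moments. For moments, depth is harmful, and each gradient step multiplies the required hidden width by a factor of order $L$. The table gives the order of the critical width $M$ for moments of order $q>1$ after $k\ge3$ steps.

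| activation | plain GD | update clipped | update and backward pass clipped |
|---|---|---|---|
| softplus, GELU, SiLU | $L^{k-1}$ | $L^{k-1}$ | $L^{k-1}$ |
| $\tanh$ (fixed $D\ge3$) | $L^{k-2}$ | $L^{k-2}$ | no condition |

The lower bounds hold with one training sample, the square loss and any fixed positive learning rates.

### 1.1 Summary of contributions

1. Theorem 1 extends the bound of [1] to $\delta\ge2e^{-LM}$, with subgaussian dependence on $\delta$. It shows that this range is optimal up to a constant in the exponent, and gives matching bounds on the quantiles beyond it.
2. Theorem 2 identifies the critical width for rectifier activations, including its constant. It confirms the conjecture below that width and proves a bound in expectation above it.
3. Theorem 3 treats bounded activations. Its lower bound covers $\tanh$ with plain GD. It uses an explosion of the backward pass through a few unsaturated units.

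**Organization.** Section 2 treats tails and Section 3 treats moments. The upper bounds are proved in Section 4, and the lower bounds in Sections 5 and 6.

### 1.2 Related work

**High-probability limits.** Chaintron, Chizat and Maass add the limit $D\to\infty$ in [2]. In [3] they remove both the clipping and the condition $D=O(M)$, at the price of powers of $\log(LM/\delta)$. Gibson and Reisinger [4] prove a faster rate for outputs when $\delta\ge\exp(-c\min\{D,M^{1/3}\})$. These works allow non-Gaussian initializations, but do not reach the events studied here. Our Section 4.2 adapts the coupling of [1] and uses a truncation that also appears in [3].

**Divergence of moments.** The closest result is due to Zhang and Hayou [5], for linear ResNets with one matrix per block and branch scale $L^{-1/2}$. They show that at fixed width the second moment after one unclipped step diverges with depth. They also show that clipping the global gradient norm restores $L^2$ convergence. The idea of weighing a rare event against a much faster deterministic growth comes from the work of Hutzenthaler, Jentzen and Kloeden [6] on Euler's method.

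**Gaussian conditioning.** Section 6 uses the conditioning technique of Bolthausen [7] and Bayati and Montanari [8] to construct a rare event.

## 2 Tails of the error

### 2.1 Training dynamics

On $\mathbb R^D$ and $\mathbb R^M$, $\langle\cdot,\cdot\rangle$ is the inner product divided by the dimension, and $\|\cdot\|$ is the associated RMS norm. A matrix $U\in\mathbb R^{M\times D}$ with rows $u_j$ acts by $Uh=(\langle u_j,h\rangle)_j$. Its adjoint is $U^*z=\frac1M\sum_jz_ju_j$ and its operator norm is $\|U\|$. The matrix $z\otimes h$ has rows $z_jh$ and norm $\|z\|\|h\|$. Scalar functions and products of vectors act entrywise. We set $N=LM$.

The model is that of [1, Section 4]. For an embedded input $x_i$ and a loss gradient $g_i:\mathbb R^D\to\mathbb R^D$, the passes at step $k$ are given below, with the indices $k,i$ omitted:

$$
\begin{aligned}
\hat h^0&=x_i,&\hat h^\ell&=\hat h^{\ell-1}+\tfrac1LV^{\ell*}\rho(P^\ell),&P^\ell&=U^\ell\hat h^{\ell-1},\\
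\hat b^L&=g_i(\hat h^L),&\hat b^{\ell-1}&=\hat b^\ell+\tfrac1LU^{\ell*}[\rho'(P^\ell)\,\mathrm{cl}_b(Q^\ell)],&Q^\ell&=V^\ell\hat b^\ell .
\end{aligned}
$$

The entries of $U_0^\ell$ and $V_0^\ell$ are independent, with laws $\mathcal N(0,\sigma_u^2D)$ and $\mathcal N(0,\sigma_v^2D)$. The updates are

$$
U^\ell_{k+1}=U^\ell_k-\frac{\eta_u}n\sum_{i=1}^n[\rho'(P^\ell)\,\mathrm{cl}_u(Q^\ell)]\otimes\hat h^{\ell-1},\qquad
V^\ell_{k+1}=V^\ell_k-\frac{\eta_v}n\sum_{i=1}^n\rho(P^\ell)\otimes\hat b^\ell. \tag{1}
$$

The Mean ODE has one random pair of rows $(\mathsf u_k(s),\mathsf v_k(s))$ for each $s\in[0,1]$. At $k=0$ this pair is constant in $s$ and has the law above. With $\mathsf P=\langle\mathsf u,h\rangle$ and $\mathsf Q=\langle\mathsf v,b\rangle$, the passes solve

$$
h(0)=x_i,\quad\partial_sh=\mathbf E[\rho(\mathsf P)\mathsf v],\qquad b(1)=g_i(h(1)),\quad\partial_sb=-\mathbf E[\rho'(\mathsf P)\,\mathrm{cl}_b(\mathsf Q)\mathsf u].
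$$

The rows are updated as in (1), using $h(s)$ and $b(s)$. We study the error

$$
\Delta_k=\max_{j\le k}\max_{i,\ell}\|\hat h^\ell_{j,i}-h_{j,i}(\ell/L)\|.
$$

> **Assumption 1 (Regularity).** There is $B\ge1$ with the following properties.
> 1. The quantities $|\rho(0)|$, $\|\rho'\|_\infty$, $\|\rho''\|_\infty$, $\|x_i\|$, $\|g_i(0)\|$ and $\mathrm{Lip}(g_i)$ are at most $B$.
> 2. $\sigma_u,\sigma_v,\eta_u,\eta_v\in(0,B]$ and $D\le BM$.
> 3. Call a *clipper* a $B$-Lipschitz function bounded by $B$ that vanishes at $0$ and tends to $\pm1$ at $\pm\infty$. There are $m\in\{0,1,2\}$ clippers. If $m=0$, then $\mathrm{cl}_u=\mathrm{cl}_b=\mathrm{id}$. If $m=1$, then $\mathrm{cl}_u$ is a clipper and $\mathrm{cl}_b=\mathrm{id}$. If $m=2$, both are clippers.

Thus $m=0$ is plain GD, and $m=1,2$ are the two cases of [1, Theorem 3]. The lower bounds use the following task.

> **Assumption 2 (One sample, square loss).** We have $n=1$, a unit input $x$, a unit readout $w$, a label $y\in\mathbb R$, and $g(h)=(\langle w,h\rangle-y)w$.

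The outputs $\hat f_k=\langle w,\hat h_k^L\rangle$ and $f_k=\langle w,h_k(1)\rangle$ then satisfy $|\hat f_k-f_k|\le\Delta_k$.

We call $\rho$ a *rectifier* if $\rho'(z)\to1$ as $z\to+\infty$ and $|\rho(z)|+|\rho'(z)|\le Be^{z/B}$ for $z\le0$. Softplus, GELU and SiLU are rectifiers. The second condition is used only when $m=0$.

All results are stated for $L\ge L_0$. The constants $c,C,L_0$ may depend on all fixed data, including $k$ and $n$, but never on $L,M,D$ or $t$.

### 2.2 Deviation theorem: from a Gaussian tail to a tower

Let $\varphi(t)=(1+t/L)^L$, and let $\Phi_k$ be the $(k+1)$-fold iterate of $\varphi$.

> **Theorem 1 (Tails).** Let Assumption 1 hold with $m=2$, and let $k\ge0$.
>
> (i) For $0<t\le1$,
> $$\mathbf P\Big(\Delta_k>C\Big(\frac1L+\sqrt{\frac D{LM}}+\sqrt t\Big)\Big)\le2e^{-tLM}.$$
> (ii) For $1\le t\le L$, we have $\mathbf P(\Delta_k>\Phi_k(Ct))\le e^{-tLM}$.
>
> (iii) If Assumption 2 holds and $\rho$ is a rectifier, then for $1\le t\le L$,
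> $$\mathbf P\big(|\hat f_k-f_k|>\Phi_k(t)\big)\ge e^{-CtLM}.$$

- Part (i) replaces the term $\log(1/\delta)/\sqrt{LM}$ of [1] by $\sqrt{\log(2/\delta)/(LM)}$, on the range $\delta\ge2e^{-LM}$.
- For fixed $t$, $\Phi_k(t)$ tends to a tower of $k+1$ exponentials as $L\to\infty$. Hence the bound in (i) fails on any range where $\log(1/\delta)/(LM)$ is unbounded.

**Proof idea.** At a cost $e^{-CtLM}$ in probability, we add an aligned rank-one spike to every weight matrix. The first forward pass then grows by a factor $\varphi(t)$. The gradient step overshoots and replaces each spike by a much larger one of opposite sign. These spikes are again aligned, so the next pass applies $\varphi$ once more.

## 3 Phase diagram for convergence in expectation

Let $\Lambda=1$ if $m=2$, and $\Lambda=\sqrt{\log L}$ otherwise. We ask when

$$
\big(\mathbf E\,\Delta_k^q\big)^{1/q}\le C\Lambda^k\Big(\frac1L+\sqrt{\frac D{LM}}\Big). \tag{2}
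$$

### 3.1 Rectifiers: the exact critical width

Fix $\lambda\in[1,B]$ such that $|\rho(z)|\le B+\lambda|z|$ and, if $m<2$, also $\|\rho'\|_\infty\le\lambda$. Set $\nu=2^{2-m}$ and

$$
G_0\equiv1,\qquad G_{k+1}(s)=m\int_0^sG_k(r)\,dr+\nu s\,G_k(1),\qquad\kappa_k=G_k(1).
$$

For $m=0$ this gives $\kappa_k=4^k$. The values $(\kappa_1,\kappa_2,\kappa_3)$ are $(3,\frac{15}2,\frac{37}2)$ for $m=1$ and $(3,6,11)$ for $m=2$.

> **Theorem 2 (Critical width).** Let Assumption 1 hold. Fix $k\ge1$, $q\ge1$ and $\varepsilon\in(0,1)$, and set
> $$M_*=q\,\kappa_k\,\sigma_u\sigma_v\,L^{k-1}.$$
> (i) If $M\ge(1+\varepsilon)\lambda M_*$, then (2) holds.
>
> (ii) If Assumption 2 holds, $\rho$ is a rectifier and $M\le(1-\varepsilon)M_*$, then
> $$\mathbf E|\hat f_k-f_k|^q\ge\exp(cL^{k+1}).$$

- The threshold is exact when $\lambda=1$. This covers softplus for every $m$, and GELU and SiLU for $m=2$. For the latter two, $\lambda=1.13$ is always admissible.
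- Consider the shape $M\asymp D\asymp L^2$ recommended in [2]. The expected square loss converges for $k\le2$ and diverges for every $k\ge4$. For softplus and plain GD, the transition at $k=3$ occurs at $M\sim128\,\sigma_u\sigma_vL^2$.
- The learning rates do not appear in $M_*$, and clipping changes only $\kappa_k$.

### 3.2 Bounded activations: explosion through the backward pass

> **Theorem 3 (Bounded activations).** Let Assumption 1 hold with $|\rho|\le B$. Fix $k\ge3$ and $q>1$.
>
> (i) If $m=2$, then (2) holds without further conditions on $M$.
>
> (ii) If $m<2$ and $M\ge CL^{k-2}$, then (2) holds.
>
> (iii) Let $m<2$ and $\rho=\tanh$. Let Assumption 2 hold with $\langle x,w\rangle=0$ and $y\ne0$. If $D\ge3$, $M\ge C$ and $DM\le cL^{k-2}$, then
> $$\mathbf E|\hat f_k-f_k|^q\ge\exp(cL^k).$$

Parts (ii) and (iii) match for bounded $D$. For growing $D$ they leave a gap of a factor $D$. We do not settle the case $q=1$.

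**Proof idea.** After one large update, hidden states have an exponentially large norm $\beta$ and typical units saturate. With probability about $1/\beta$, a unit is nevertheless unsaturated, because its input weights are almost orthogonal to the state. It then multiplies the backward pass by about $\beta$, so it contributes a factor $\beta^{q-1}$ to the $q$-th moment. We arrange this in $\Theta(L)$ layers at every step.

## 4 Proofs of the upper bounds

For Theorems 1 and 3, take $\lambda=B$. Facts (G1)–(G4) are stated in the appendix.

### 4.1 Growth estimates

Set $u_k^\ell=1+\|U_k^\ell\|$, $v_k^\ell=1+\|V_k^\ell\|$ and $r_k^\ell=u_k^\ell+v_k^\ell$. Define

$$
S_k=\frac1L\sum_\ell(r_k^\ell)^2,\qquad H_k^\ell=\prod_{j\le\ell}\Big(1+\frac{\lambda u_k^jv_k^j}L\Big),\qquad T=\frac{\lambda\sigma_u\sigma_v}{2L}\sum_\ell\Big[\Big(\frac{u_0^\ell}{\sigma_u}\Big)^2+\Big(\frac{v_0^\ell}{\sigma_v}\Big)^2\Big],
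$$

and write $H_k=H_k^L$. By the AM–GM inequality, $T\ge1$, $\log H_0\le T$ and $H_k\le\varphi(\lambda S_k)$. Also $S_0\le CT$.

**Lemma 4.1.**

(a) $\|\hat h_k^\ell\|\le BH_k^\ell$, $\ \|\hat b_k^\ell\|\le CH_k^2$ and $r_{k+1}^\ell\le Cr_k^\ell H_k^2$.

(b) $\log H_k^\ell\le TL^k(G_k(\ell/L)+C/L)$ and $\log S_{k+1}\le CTL^k$.

(c) $\mathbf P(\sqrt T>C+s)\le\exp(-Ns^2/(\lambda\sigma_u\sigma_v))$ for $s\ge0$.

*Proof.* The forward bound follows from $\|V^*\rho(Uh)\|\le\|V\|(B+\lambda\|U\|\|h\|)$. Hence $\|\hat b^L\|\le CH_k$. If $m<2$, the backward recursion gives $\|\hat b^\ell\|\le CH_k^2/H_k^\ell$. If $m=2$, it gives $\|\hat b^\ell\|\le CH_k+\frac CL\sum_ju_k^j\le CH_k$.

By (1), the pair $(u_{k+1}^\ell,v_{k+1}^\ell)$ is therefore bounded by $Cr_k^\ell$ times

$$
(H_k^2,H_k^2)\ \text{ if }m=0,\qquad(H_k^\ell,H_k^2)\ \text{ if }m=1,\qquad(H_k^\ell,H_k^\ell H_k)\ \text{ if }m=2.
$$

This proves (a). It also gives $u_{k+1}^\ell v_{k+1}^\ell\le C(r_k^\ell)^2(H_k^\ell)^mH_k^\nu$. By Jensen's inequality,

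$$
\log H_{k+1}^\ell\le\sum_{j\le\ell}\big(m\log H_k^j+\nu\log H_k\big)+L\log(1+CS_k/L). \tag{3}
$$

We prove (b) by induction. The bounds on $H_0,\dots,H_k$ and (a) give the bound on $S_{k+1}$. The last term of (3) is at most $CTL^k$: use $\log(1+z)\le z$ if $k=0$, and the bound on $\log S_k$ otherwise. Comparing the sum in (3) with an integral gives the bound on $H_{k+1}^\ell$.

As a function of the standardized Gaussian entries, $\sqrt T$ has squared Lipschitz constant at most $\lambda\sigma_u\sigma_v/(2N)$. Since $D\le BM$, we have $\mathbf ET\le C$. Now (c) follows from (G1). ∎

### 4.2 Stability when $T$ is bounded

The next lemma is essentially [1, Section 6.1]. We include the argument so as to cover $m=0$.

**Lemma 4.2.** Up to step $k$, the functions $h,b,\partial_sh,\partial_sb$ are bounded by $C$ and $C$-Lipschitz in $s$. For every unit vector $e$, the variables $\langle\mathsf u,e\rangle$ and $\langle\mathsf v,e\rangle$ have subgaussian norm at most $C$.

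*Proof.* Suppose that $\|\mathsf u_j-\mathsf u_0\|$ and $\|\mathsf v_j-\mathsf v_0\|$ have bounded subgaussian norms. Then so do the projections at step $j$. Testing against unit vectors and using Cauchy–Schwarz shows that both drifts are bounded at $0$ and Lipschitz in the state. Thus $h_j$ and $b_j$ are bounded and Lipschitz, and (1) gives the hypothesis at step $j+1$.

A second induction, using Hölder's inequality, shows that $\mathsf u_j-\mathsf u_0$, $\mathsf v_j-\mathsf v_0$, $\mathsf P$ and $\mathsf Q$ are Lipschitz in $s$ in every $L^p$. Testing against unit vectors again gives the claim for the derivatives. ∎

**Lemma 4.3.** Fix $q\ge1$. There is a random variable $\zeta$ such that, for each fixed $t_0$, we have $\Delta_k\le C\Lambda^k\zeta$ on $\{T\le t_0\}$. It satisfies $\|\zeta\|_{L^q}\le C(1/L+\sqrt{D/N})$. If $m=2$ and $t\le1$, then $\zeta\le C(1/L+\sqrt{D/N}+\sqrt t)$ with probability at least $1-e^{-tN}$.

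*Proof.* **Step 1: Coupling.** Run the limit dynamics at depth $s_{\ell-1}=(\ell-1)/L$ from each initial pair of rows of layer $\ell$. This defines $\bar U^\ell,\bar V^\ell,\bar P^\ell,\bar Q^\ell$, and the $N$ units are independent.

Let $Z$ be the largest norm of a partial sum over layers of either sequence

$$
\tfrac1L\big(\bar V^{\ell*}\rho(\bar P^\ell)-\partial_sh(s_{\ell-1})\big),\qquad\tfrac1L\big(\bar U^{\ell*}[\rho'(\bar P^\ell)\,\mathrm{cl}_b(\bar Q^\ell)]+\partial_sb(s_{\ell-1})\big),
$$

over all samples and all steps up to $k$. By Lemma 4.2 and (G2),

$$
\mathbf P\Big(Z>C\Big(\sqrt{\tfrac{D+z}N}+\tfrac{D+z}N\Big)\Big)\le e^{-z}.
$$

If $m=2$, let $\tau_\ell=0$. Otherwise let $\tau_\ell$ be the sum, over samples and steps, of $\|\bar Q^\ell1_{|\bar Q^\ell|>C_1\Lambda}\|$. For $C_1$ large, the subgaussian bound shows that $\tau=(\frac1L\sum_\ell\tau_\ell^2)^{1/2}$ has $L^q$ norm at most $C/L$. Thus $\zeta=1/L+Z+\tau$ satisfies the stated probabilistic bounds.

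**Step 2: Propagation.** Work on $\{T\le t_0\}$ and write $r_\ell=r_0^\ell$. By Lemmas 4.1(a) and 4.2, all states are bounded. All weight matrices of layer $\ell$, barred or not, have norm at most $Cr_\ell$.

At step $j$, set $d_\ell=\|U^\ell-\bar U^\ell\|+\|V^\ell-\bar V^\ell\|$ and $E_j^2=\frac1L\sum_\ell d_\ell^2$. Let $\delta_h^\ell$ and $\delta_b^\ell$ be the errors of the two passes. For either clipping function,

$$
\begin{gathered}
\|P^\ell-\bar P^\ell\|\le C(d_\ell+r_\ell\delta_h^{\ell-1}),\qquad\|Q^\ell-\bar Q^\ell\|\le C\big(d_\ell+r_\ell(\delta_b^\ell+1/L)\big),\\
\|\rho'(P^\ell)\,\mathrm{cl}(Q^\ell)-\rho'(\bar P^\ell)\,\mathrm{cl}(\bar Q^\ell)\|\le C\big(\|Q^\ell-\bar Q^\ell\|+\Lambda\|P^\ell-\bar P^\ell\|+\tau_\ell\big).
\end{gathered}
$$

The Euler errors total $O(1/L)$ by Lemma 4.2. Therefore

$$
\delta_h^\ell\le C\zeta+\frac CL\sum_{p\le\ell}\big(r_pd_p+r_p^2\delta_h^{p-1}\big).
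$$

Since $\frac1L\sum_pr_p^2\le C$, Cauchy–Schwarz and Grönwall's lemma give $\max_\ell\delta_h^\ell\le C(\zeta+E_j)$. The same argument in reverse order gives $\max_\ell\delta_b^\ell\le C\Lambda(\zeta+E_j)$. Finally, (1) gives $E_{j+1}\le C\Lambda(\zeta+E_j)$. We conclude from $E_0=0$. ∎

### 4.3 Proof of Theorem 1(i) and (ii)

Lemma 4.1(c) gives $\mathbf P(T>Ct)\le e^{-tN}$ for $t\ge1$. The case $t=1$ and Lemma 4.3 prove (i).

For (ii), work on $\{T\le Ct\}$ and set $X_j=2+\lambda S_j$, so that $X_0\le Ct$. By Lemma 4.1(a), there is an integer $p$ such that $X_{j+1}\le\varphi(X_j)^p$ and $\Delta_k\le\max_{j\le k}\varphi(X_j)^p$.

For $z\ge2$ and integers $r\ge1$, convexity gives $(1+z/L)^r\le1+z^{2r}/L$, that is, $\varphi(z)^r\le\varphi(z^{2r})$. Moving all powers inwards yields $\Delta_k\le\varphi^{\circ k}(\varphi(X_0)^r)$ for a constant $r$. Since $X_0\le CL$, we have $\varphi(X_0)^r\le\varphi(CX_0)$. ∎

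### 4.4 Proof of Theorem 2(i) and Theorem 3(i), (ii)

Put $K=N/(\lambda\sigma_u\sigma_v)$. Suppose that, for a fixed $\varepsilon'>0$,

$$
\Delta_k\le Ce^{\omega T}\qquad\text{with}\qquad q\omega\le(1-2\varepsilon')K. \tag{4}
$$

By Lemma 4.1(c), there is a constant $t_0$ such that $\mathbf P(T>t)\le e^{-(1-\varepsilon')Kt}$ for $t\ge t_0$. Integrating gives $\mathbf E[\Delta_k^q1_{T>t_0}]\le Ce^{-cN}$. Together with Lemma 4.3, this proves (2). It remains to check (4).

For Theorem 2(i), Lemma 4.1 gives $\omega=L^k(\kappa_k+C/L)$.

If $\rho$ is bounded, then $\|\hat h_j^\ell\|\le C\sqrt{S_j}$. Lemma 4.1(b) then gives $\omega=CL^{k-1}$, which proves Theorem 3(ii).

If moreover $m=2$, then $\|\hat b_j^\ell\|\le C\sqrt{S_j}$, so $S_{j+1}\le CS_j$ by (1). Hence $\Delta_k\le C\sqrt T$, and $\omega=1$ proves Theorem 3(i). ∎

## 5 Proofs of the lower bounds for rectifiers

In Sections 5 and 6 we omit the hats on $h$ and $b$, and $\theta>0$ is a small constant. For a unit vector or matrix $e$, we write $X=a(e+O(\theta))$ if $\|X-ae\|\le C\theta|a|$. Constants multiplying $\theta$ do not depend on $\theta$.

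We call $a$ the *amplitude*. In this section amplitudes are positive, so relations with a common $e$ can be summed without increasing the constant. "Large" means above a threshold depending on $\theta$, and $\mathbf 1\in\mathbb R^M$ is the vector of ones.

### 5.1 One spiked layer

**Lemma 5.1.** Let $U=a_u(\mathbf 1\otimes e+O(\theta))$ and $V=a_v(\mathbf 1\otimes e'+O(\theta))$. Let $P=Uh$ and $Q=Vb$. If $\alpha=\langle h,e\rangle\ge\|h\|/2$ and $a_u\alpha$ is large, then

$$
\rho(P)=a_u\alpha(\mathbf 1+O(\theta)),\qquad V^*\rho(P)=a_ua_v\alpha(e'+O(\theta)).
$$

If also $\beta=\langle b,e'\rangle\ge\|b\|/2$ and $a_v\beta$ is large, then

$$
\rho'(P)\,\mathrm{cl}(Q)=\chi(\mathbf 1+O(\theta)),\qquad U^*[\rho'(P)\,\mathrm{cl}(Q)]=a_u\chi(e+O(\theta)).
$$

Here $\chi=a_v\beta$ if $\mathrm{cl}=\mathrm{id}$, and $\chi=1$ if $\mathrm{cl}$ is a clipper.

*Proof.* We have $P=a_u\alpha(\mathbf 1+O(\theta))$ and $Q=a_v\beta(\mathbf 1+O(\theta))$. The first claim follows because $\rho$ is Lipschitz and $\rho(z)/z\to1$. By Chebyshev's inequality, all but a fraction $O(\theta^2)$ of the entries of $P$ exceed $a_u\alpha/2$. Since $\rho'$ is bounded and tends to $1$, we get $\rho'(P)=\mathbf 1+O(\theta)$. The same argument applies to a clipper evaluated at $Q$. Multiply, using the boundedness of $\rho'$, and apply the adjoints. ∎

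### 5.2 The cascade

Let $k_0=k$ if $m=0$, and $k_0=0$ otherwise. Call the layers $\ell\le k_0+1$ *strong* and the others *ordinary*. With $A$ a large constant, we use one of two profiles.

- For Theorem 1, take $p_1=A^2Lt$ and $p_\ell=At$ for $\ell\ge2$.
- For Theorem 2, take $p_\ell=L^{7/4}$ on strong layers, $p_\ell=\theta L/(\sigma_u\sigma_v)$ on ordinary layers with $\ell\le\theta L$, and $p_\ell=A$ elsewhere.

In both cases $p_{\ell'}\ge A$ and $p_\ell/L\ge A\sqrt{p_{\ell'}}$ whenever $\ell$ is strong and $\ell'$ is ordinary.

Define directions $e_j^\ell=(-1)^jw$ for $\ell>k_0$. For $\ell\le k_0$, set $e_j^\ell=(-1)^{j+\ell}x$ if $m=0$, and $e_j^0=x$ if $m\ge1$. Layer $\ell$ is *live* at step $j$ if $m\ge1$ or $\ell>j$.

We construct an event on which two properties hold for all $j\le k$. First, the input of the first live layer is $x+O(\theta)$. Second, every live layer satisfies

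$$
U_j^\ell=a_{u,j}^\ell(\mathbf 1\otimes e_j^{\ell-1}+O(\theta)),\qquad V_j^\ell=a_{v,j}^\ell(\mathbf 1\otimes e_j^\ell+O(\theta)), \tag{5}
$$

with amplitudes nondecreasing in $j$.

**Step 1: The event.** Set $a_{u,0}^\ell=\sigma_u\sqrt{p_\ell}$ and $a_{v,0}^\ell=\sigma_v\sqrt{p_\ell}$. Shift the means of the initial matrices to the spikes in (5), and let $\tilde U^\ell,\tilde V^\ell$ be the centered parts. Half the squared length of this shift, in standardized coordinates, is $M\sum_\ell p_\ell$.

Under the shifted law, Markov's inequality and independence show that all centered parts have norm at most $C$ with probability at least $4^{-L}$. This gives (5) for $j=0$.

If $m=0$, we impose one more condition. Let $\Pi_\ell$ be the orthogonal projection onto the span of $\rho(P_0^\ell)$. For $\ell\le k$, require

$$
\|\tilde U^\ell h_0^{\ell-1}\|_\infty\le L^{3/4}\|h_0^{\ell-1}\|,\qquad\|(I-\Pi_\ell)\tilde V^\ell b_0^\ell\|_\infty\le L^{3/4}\|b_0^\ell\|. \tag{6}
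$$

The matrix $\tilde U^\ell$ is independent of $h_0^{\ell-1}$. Given the other matrices, $b_0^\ell$ depends on $\tilde V^\ell$ only through $\Pi_\ell\tilde V^\ell$, which is independent of $(I-\Pi_\ell)\tilde V^\ell$. So (6) fails with probability at most $4kMe^{-cL^{3/2}}$. This is less than $4^{-L}/2$, because $M\le M_*$.

By (G3), our event has probability under the original law at least

$$
\exp\Big(-\Big(\sqrt{M\textstyle\sum_\ell p_\ell}+\sqrt{3L}\Big)^2\Big). \tag{7}
$$

**Step 2: The passes.** Assume both properties at step $j$. Set

$$
\alpha_j^\ell=\langle h_j^\ell,e_j^\ell\rangle,\qquad\beta_j^\ell=\langle b_j^\ell,e_j^\ell\rangle,\qquad\gamma_j^\ell=a_{u,j}^\ell a_{v,j}^\ell/L.
$$

Apply Lemma 5.1 layer by layer. An ordinary layer adds an increment in the direction of the incoming state. In a strong layer $\gamma_j^\ell\ge1/\theta$, so the incoming state is absorbed in the error term. The lemma only requires $\alpha\ge\|h\|/2$, so errors do not accumulate with $\ell$. Thus, on live layers,

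$$
h_j^\ell=\alpha_j^\ell(e_j^\ell+O(\theta)),\qquad\alpha_j^\ell/\alpha_j^{\ell-1}=1+(1+O(\theta))\gamma_j^\ell. \tag{8}
$$

In particular $|\hat f_j|=\alpha_j^L$ is large, and $b_j^L=\beta_j^Le_j^L$ with $\beta_j^L\ge\alpha_j^L/2$.

The same argument backwards gives $b_j^\ell=\beta_j^\ell(e_j^\ell+O(\theta))$ on live layers, with $\beta_j^\ell$ decreasing in $\ell$. If $m<2$, it also gives

$$
\beta_j^{\ell-1}/\beta_j^\ell=1+(1+O(\theta))\gamma_j^\ell. \tag{9}
$$

**Step 3: The update overshoots.** By Lemma 5.1, the matrices subtracted in (1) have the form (5), with amplitudes

$$
s_u=\eta_u\chi\,\alpha_j^{\ell-1},\qquad s_v=\eta_va_{u,j}^\ell\,\alpha_j^{\ell-1}\beta_j^\ell.
$$

Here $\chi=a_{v,j}^\ell\beta_j^\ell$ if $m=0$, and $\chi=1$ otherwise.

Suppose such an amplitude $s$ is at least twice the current amplitude $a$. Then the updated matrix has the opposite direction and amplitude $s-a\in[s/2,s]$, as (5) requires. The constant in $O(\theta)$ grows by a bounded factor.

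There is one exception. If $m\ge1$, the matrix $U^1$ moves by $O(1)$, so it keeps its direction and amplitude. We verify $s\ge2a$ for all other matrices.

*Case $m=0$.* By Step 2, $\beta_j^\ell\ge\alpha_j^\ell/2\ge\gamma_j^\ell\alpha_j^{\ell-1}/4$. It therefore suffices that $\alpha_j^{\ell-1}\min(a_{u,j}^\ell,a_{v,j}^\ell)\ge C\sqrt L$. Strong layers have amplitudes at least $cL^{7/8}$, and ordinary layers have $\alpha_j^{\ell-1}\ge cL^{3/4}$.

*Case $m\ge1$.* At $j=0$, the claim for $U$ follows from $\alpha_0^1\ge cp_1/L\ge cA\sqrt{p_\ell}$, $\ell\ge2$. The claim for $V$ holds because $\beta_0^\ell$ is large. If the claim holds at step $j$, then

$$
\alpha_{j+1}^1\ge\frac{\eta_v\sigma_u^2p_1}{4L}\beta_j^1\ge8\beta_j^1\ge4\alpha_j^L. \tag{10}
$$

So every $\alpha^\ell$ and $\beta^\ell$ with $\ell\ge1$ at least doubles. Hence each $s$ at least doubles, while the new amplitude $a$ is at most the previous $s$. The claim follows at step $j+1$.

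In both cases, ordinary layers satisfy

$$
\gamma_{j+1}^\ell\ge\frac cL(\alpha_j^{\ell-1})^2\times\begin{cases}(\beta_j^\ell)^2&m=0,\\ \beta_j^\ell&m\ge1,\end{cases} \tag{11}
$$

with $c=\eta_u\eta_v/4$.

**Step 4: The layers that are no longer live.** Let $m=0$ and $\ell\le k$. We show that layer $\ell$ has a negligible effect from step $\ell$ on.

By (6), the estimate on $P_0^\ell$ in Lemma 5.1 holds entrywise. The entries of $\rho(P_0^\ell)$ are then comparable, so $\|\Pi_\ell\tilde V^\ell b_0^\ell\|_\infty\le C\|b_0^\ell\|$. By (6), the estimate on $Q_0^\ell$ also holds entrywise.

The first update has amplitudes at least $e^{cL}$, by (8). The initial rows have norm at most $\sqrt M\,r_0^\ell\le L^C$. Thus (5) holds row by row at step $1$. Step 3, applied to each row, preserves this while the layer is live.

At its last live step $j=\ell-1$, the layer has input direction $x$. After that update, every row $u$ of $U^\ell$ therefore satisfies $\langle u,x\rangle\le-e^{cL}$.

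On our event $T\le CL$. By Lemma 4.1, all rows and states up to step $k$ are bounded by $R=\exp(CL^{k+1})$. If the input of the layer is within $1/R$ of $x$, its values of $|\rho|$ and $|\rho'|$ are at most $\exp(-e^{cL})$. It then moves the state and its own weights by at most $R^C\exp(-e^{cL})\le R^{-2}$. By induction over these layers and over steps, the state stays within $1/R$ of $x$ until the first live layer. This completes the construction.

### 5.3 Proof of Theorem 1(iii)

The probability (7) is at least $e^{-CtN}$. For $A$ large, (8) gives $\alpha_0^L\ge4(1+t/L)^{L-1}\ge2\varphi(t)$. Since $\alpha_j^1$ is large, (8), (10) and (11) give

$$
\alpha_{j+1}^L\ge4\alpha_j^L\,(1+\alpha_j^L/L)^{L-1}\ge2\varphi(\alpha_j^L).
$$

Hence $|\hat f_k|\ge2\Phi_k(t)$. For $A$ large we also have $|\hat f_k|>2|f_k|$, by Lemma 4.2. ∎

### 5.4 Proof of Theorem 2(ii)

Set $t=\theta^2L$ and $Y_j^\ell=\log\alpha_j^\ell$. The probability (7) is at least $\exp(-(1+o(1))\,tN/(\sigma_u\sigma_v))$.

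We always have $\log\beta_j^\ell\ge Y_j^L-1$. If $m<2$, then (8), (9) and the concavity of the logarithm give $\log\beta_j^\ell\ge(2-C\theta)Y_j^L-Y_j^\ell-1$. Inserting these bounds in (11) yields, for every $m$ and every ordinary layer,

$$
Y_{j+1}^\ell-Y_{j+1}^{\ell-1}\ge mY_j^\ell+(\nu-C\theta)Y_j^L-2(Y_j^\ell-Y_j^{\ell-1})-C\log L.
$$

The differences telescope, and so

$$
Y_{j+1}^\ell\ge m\sum_{r=k_0+2}^\ell Y_j^r+\big[(\nu-C\theta)(\ell-k_0-1)-2\big]Y_j^L-CL\log L. \tag{12}
$$

We claim that $Y_j^\ell\ge tL^j(G_j(\ell/L)-C\theta)$ for $\ell\ge\theta L$. For $j=0$, this follows from (8) and the choice of $p_\ell$. For the induction step, discard the nonnegative terms with $r<\theta L$ in (12), and compare the remaining sum with an integral. The coefficient of $Y_j^L$ is positive and $L\log L=o(tL)$, so the claim follows.

Since $f_k$ is bounded, we obtain

$$
\log\mathbf E|\hat f_k-f_k|^q\ge tL\Big[q(\kappa_k-C\theta)L^{k-1}-(1+o(1))\frac M{\sigma_u\sigma_v}\Big].
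$$

For $\theta$ small in terms of $\varepsilon$, the right-hand side is at least $cL^{k+1}$. ∎

## 6 Proof of the lower bound for $\tanh$

We prove Theorem 3(iii). A vector *points along* $e$ if it equals $a(e+O(\theta))$ for some $a\ne0$ of either sign. The constant $\theta$ is fixed after the directions of Step 1. We write $\asymp$ for equality up to constant factors. Note that $N,D\le L^k$.

**Step 1: Directions.** Complete $x,w$ to an orthonormal triple $x,w,z$. Let $\mathcal C$ consist of $\pm x,\pm w,\pm z$ and the normalized vectors $\pm(w+\eta_uy2^rx)$ for integers $r\ge0$. This set is countable and compact.

Put $w_0=w$ and $e_1=(w+z)/\sqrt2$. In the span of $x,w,z$, choose unit vectors

$$
w_1,\ e_2,\ w_2,\ e_3,\ \dots,\ w_{k-1},\ e_k,\ d
$$

in this order. Require $w_j$ and $e_{j+1}$ to be orthogonal to $e_j$. Apart from this, require each new vector to be neither parallel nor orthogonal to any earlier vector or any element of $\mathcal C$.

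Each choice excludes a null subset of a circle or sphere, so such vectors exist. By compactness, the inner products required to be nonzero are bounded away from zero.

**Step 2: Initialization and first step.** Let $L'=\lfloor L/(k+1)\rfloor$. For $0\le j<k$, let $I_j$ be the block of layers $(k-j)L'<\ell\le(k-j+1)L'$. Set $A=\sqrt{LN/\theta}$ and $\epsilon=e^{-\Gamma L}$, with $\Gamma$ a large constant. Consider the following reference rows, where $1\le j<k$.

| units | $u$ | $v$ |
|---|---|---|
| all units of layer 1 | $(2+kB^2)x$ | $0$ |
| one *seed* in each layer of $I_0$ | $\sqrt N\,w$ | $\sqrt N\,w$ |
| two seeds in layer 2 | $Aw$ and $Az$ | $Aw$ |
| one *gate of step $j$* in each layer of $I_j$ | $w_j$ | $0$ |
| one gate of step $j$ in layer 2 | $e_{j+1}$ | $0$ |
| all other units (the *bulk*) | $d$ | $\epsilon w$ |

Let $\Omega$ be the event that every initial row is within $\epsilon^2$ of its reference. The squared norms of the reference rows sum to $O(LN)$. Bounding the Gaussian density from below gives

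$$
\mathbf P(\Omega)\ge e^{-CDML^2}. \tag{13}
$$

Call a quantity *negligible* if it is $O(\epsilon C^L)$ with $C$ independent of $\Gamma$. At step $0$, each layer amplifies perturbations by at most $3$, except layer 2, where the factor is $O(L/\theta)$.

On $\Omega$, the following therefore hold up to negligible errors. The forward pass is constantly $x$. The backward pass starts at $-yw$ and doubles at each layer of $I_0$, which gives

$$
b_0^\ell=-y2^{L'}w\quad(2\le\ell\le kL'),\qquad b_0^1=-y2^{L'}\Big(w+\frac L\theta(w+z)\Big).
$$

The first update moves the rows $u$ negligibly, except for the seeds. Up to a negligible error, the row of a seed becomes $\sqrt N$ or $A$ times

$$
p+\tau x,\qquad p\in\{w,z\}. \tag{14}
$$

If $m=1$, then $\tau=o(1)$. If $m=0$, then $\tau=\eta_uy2^r$ with $0\le r\le L'$, and $r=L'$ in layer 2. In both cases the row points along an element of $\mathcal C$.

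**Step 3: One free parameter per gate.** Assign to each gate its own bulk unit in the same layer, called its *twin*. Let $a$ and $a'$ be the values of $\rho'(P_0)Q_0$ at the gate and at its twin. On $\Omega$ we have $|a/a'|\le C\epsilon$.

For a gate of step $j$ in layer $\ell$, let $\xi$ be the normalized component of $e_j$ orthogonal to $h_0^{\ell-1}$. On $\Omega$, $\langle\xi,e_j\rangle\ge c$. Consider the move

$$
u_{\rm gate}\mapsto u_{\rm gate}+s\,\xi,\qquad u_{\rm twin}\mapsto u_{\rm twin}-s\,(a/a')\,\xi. \tag{15}
$$

It preserves $U_0^\ell h_0^{\ell-1}$ and $U_0^{\ell*}[\rho'(P_0^\ell)Q_0^\ell]$. These are the only measurements of $U_0$ made by the two passes at step $0$. The directions in (15) are mutually orthogonal, and they are determined by these measurements and by $V_0$.

By (G4), we may resample the coordinates of $U_0$ along these directions, wherever they are defined. This changes neither the law of the initialization nor the passes at step $0$. Given an original initialization in $\Omega$, the resulting parameters $s$ are independent Gaussians with bounded means and variances of order one. Their densities are at least $c$ on $[-1,1]$.

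Fix such an initialization, and restrict all parameters to $|s|\le\sqrt\theta$.

**Step 4: An idealized dynamics.** At steps $1\le j<k$ and in layers $\ell\ge2$, replace $(\rho,\rho')$ by $(\mathrm{sign},0)$ for every unit except the gates of step $j$. We keep the symbol $\rho$ for the modified activation. A gate is *open* if its preactivation at its own step lies in $[-1,1]$.

Write $\beta_j=\|b_j^2\|$ and $\mu_j=\|b_j^1\|$. We show by induction that if the gates of steps $1,\dots,j$ are open, then:

- (a) $b_j^2$ points along $w_j$. For $2\le\ell\le(k-j)L'$ we have $b_j^\ell=b_j^2$, up to a negligible error if $j=0$. For all $\ell\ge2$ we have $\|b_j^\ell\|\le2\beta_j$.
- (b) $b_j^1$ points along $e_{j+1}$, and $\mu_j\ge L\beta_j/\theta$.
- (c) Both $\log_2\beta_j$ and $\log_2\mu_j$ equal $(1+o(1))L'^{\,j+1}$.
- (d) At each step up to $j+1$, the entries of $P^1$ have a common sign and modulus at least $1$.

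Step 2 gives the case $j=0$. Assume the claims up to $j-1$.

*Forward pass.* In $V_j$, all terms older than the last update have norm at most $\beta_{j-1}^{o(1)}$. Hence

$$
h_j^\ell-h_j^{\ell-1}=-\frac{\eta_v}L\,\omega^\ell b_{j-1}^\ell+O(\beta_{j-1}^{o(1)}),\qquad\omega^\ell=\langle\rho(P_{j-1}^\ell),\rho(P_j^\ell)\rangle\in[-1,1]. \tag{16}
$$

By (d), $|\omega^1|\ge1/2$. By (a) and (b), the increment of layer 1 dominates the sum of all others. So all $h_j^\ell$ with $\ell\ge1$ point along $e_j$, with a common sign and with norm $\asymp\mu_{j-1}/L$. This conclusion also holds for $j=k$.

By Step 1, bulk units and gates of later steps have preactivations of modulus at least $c\|h_j^{\ell-1}\|$. Their signs do not depend on their parameters $s$. Consequently, the computation preceding the use of a gate depends only on the parameters of gates used earlier.

Given those parameters, a gate of step $j$ is open exactly when its parameter $s$ lies in a certain interval. Its reference row is orthogonal to $e_j$ and $\langle\xi,e_j\rangle\ge c$, so this interval lies in $[-C\theta,C\theta]$. Its length is at least

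$$
2/\|h_j^{\ell-1}\|=\beta_{j-1}^{-1-o(1)}. \tag{17}
$$

Each layer $\ell\ge2$ has at most $k+1$ units outside the bulk. Thus $\omega^\ell=\omega+O(1/M)+o(1)$ for a number $\omega$ independent of $\ell$, with $|\omega|\ge c$. Since $M\ge C$, summing (16) shows that

$$
h_j^\ell-h_j^1\ \text{ points along }w_{j-1}\text{ and has norm}\asymp\beta_{j-1}\qquad(L'\le\ell\le(k-j+1)L'). \tag{18}
$$

*Backward pass.* It starts along $w$, with norm $\asymp\mu_{j-1}/L$. In layers $\ell\ge2$ it changes only at gates of step $j$. Each of them adds $N^{-1}\rho'(P)\langle v,b\rangle u$, where $\rho'(P)\asymp1$.

The row $v$ of such a gate points along $w_{j-1}$ and has norm $\asymp\beta_{j-1}$, because the activation of the gate at step $j-1$ was bounded away from zero. The vector $w_{j-1}$ is orthogonal to neither $w$ nor $w_j$. So each gate multiplies the norm of $b$ by a factor $\asymp\beta_{j-1}/N$ and turns $b$ along its own row $u$. This proves (a), (b) and (c), with

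$$
\beta_j=\beta_{j-1}^{(1+o(1))L'},\qquad\mu_j\asymp\beta_{j-1}\beta_j/N.
$$

*Two inner products.* Let $\ell_0$ be the first layer of $I_j$, so that $b_j^2=b_j^{\ell_0-1}$. The gates in layers $2$ and $\ell_0$ are open, hence

$$
\langle h_j^1,b_j^1\rangle=\langle h_j^1,b_j^2\rangle+O(\mu_j),\qquad|\langle h_j^{\ell_0-1},b_j^2\rangle|\le\|h_j^{\ell_0-1}\|\|b_j^{\ell_0}\|+C\beta_j\le\beta_j\beta_{j-1}^{o(1)}.
$$

By (18), $|\langle h_j^{\ell_0-1}-h_j^1,b_j^2\rangle|\asymp\beta_{j-1}\beta_j$. This gives the first estimate below. The second follows from the first, from (18), and from $\langle w_{j-1},e_{j+1}\rangle\ne0$:

$$
|\langle h_j^1,b_j^1\rangle|\asymp N\mu_j,\qquad|\langle h_j^{\ell-1},b_j^1\rangle|\asymp\beta_{j-1}\mu_j\quad(\ell\in I_j). \tag{19}
$$

*The first layer.* If $m=1$, each entry of $P^1$ moves by at most $B^2$ per step, which gives (d).

If $m=0$, then $h_1^1=x-\eta_v\omega^1b_0^1/L+O(\epsilon^2)$. So (19) gives $|\langle b_0^1,b_1^1\rangle|\ge c\mu_1$. The entries of

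$$
Q_1^1=-\eta_v\rho(P_0^1)\langle b_0^1,b_1^1\rangle+O(\epsilon^2\mu_1)
$$

therefore have a common sign and modulus at least $e^{cL}$. The same holds for $P_2^1$. From then on $\rho'(P^1)\le\exp(-e^{cL})$ and $|Q^1|\le\exp(CL^k)$, so $P^1$ changes by $o(1)$. This proves (d) and completes the induction.

**Step 5: Return to the true dynamics.** Suppose all gates are open. We check that every modified unit has $|P|\ge e^{cL}$. Step 4 covers the bulk and the gates not yet used.

*Seeds.* At steps $j\ge2$, the claim follows because $e_j$ is not orthogonal to any element of $\mathcal C$. At step $1$, all rows $v$ are orthogonal to $x$ up to negligible errors, so $\langle x,h_1^\ell\rangle=1+o(1)$. In (14), $|\tau|\le C\beta_0$, whereas $|\langle p,h_1^\ell\rangle|\ge c\beta_0/\theta$, with constants independent of $\theta$. The latter term dominates.

*Used gates.* After its step $j$, a gate in layer $\ell$ has row $u-\tau h_j^{\ell-1}$, with $\|u\|\le2$ and $|\tau|\ge c$. This row points along $e_j$, which settles all steps from $j+2$ on.

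At step $j+1$, (16) gives $h_{j+1}^{\ell-1}=-\eta_v\omega^1b_j^1/L+\mathsf r$. The remainder satisfies $\|\mathsf r\|\le\beta_j^{o(1)}$ if $\ell=2$, and $\|\mathsf r\|\le C\beta_j$ if $\ell\in I_j$. Recall that $\|h_j^{\ell-1}\|=\beta_{j-1}^{1+o(1)}$ and $\mu_j\asymp\beta_{j-1}\beta_j/N$. In both cases, (19) then yields

$$
|\langle h_j^{\ell-1},h_{j+1}^{\ell-1}\rangle|\ge cN\mu_j/L.
$$

This dominates $|\langle u,h_{j+1}^{\ell-1}\rangle|\le C\mu_j/L$, and the claim follows.

Each replacement of $(\rho,\rho')$ thus introduces an error of at most $\exp(-e^{cL})$. The computation consists of $O(L)$ layer operations. Each is $\exp(CL^k)$-Lipschitz in a unit neighborhood of the idealized trajectory. The true and idealized outputs therefore differ by at most $\exp(CL^{k+1}-e^{cL})=o(1)$.

**Step 6: Conclusion.** Let $R=2^{L'^{\,k}}$. When all gates are open, the forward estimate at step $k$ and $\langle w,e_k\rangle\ne0$ give $|\hat f_k|\ge R^{1-o(1)}$.

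Integrate over the parameters $s$, using the dependence structure found in Step 4. By (17), all gates are open with conditional probability at least

$$
\prod_{j=1}^{k-1}\beta_{j-1}^{-(1+o(1))(L'+1)}=R^{-1-o(1)}.
$$

With (13), this yields

$$
\mathbf E|\hat f_k-f_k|^q\ge R^{\,q-1-o(1)}\,e^{-CDML^2}.
$$

Since $q>1$, the right-hand side is at least $\exp(cL^k)$ when $DM/L^{k-2}$ is below a small constant. ∎

## Appendix: Gaussian and subexponential estimates

Here $G$ is a standard Gaussian vector or matrix, and $|\cdot|$ is the Euclidean norm.

**(G1) Concentration** [9, 10]. If $F$ is $K$-Lipschitz, then $\mathbf P(F(G)>\mathbf EF(G)+s)\le e^{-s^2/(2K^2)}$. The squared spectral norm of an $M\times D$ standard Gaussian matrix has mean at most $C(M+D)$.

**(G2) Bernstein's inequality.** Let $X_1,\dots,X_N\in\mathbb R^D$ be independent and centered. Suppose that $\langle X_i,e\rangle$ has subexponential norm at most $K$ whenever $\|e\|=1$. Then, with probability at least $1-e^{-z}$,

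$$
\max_{r\le N}\Big\|\frac1N\sum_{i\le r}X_i\Big\|\le CK\Big(\sqrt{\frac{D+z}N}+\frac{D+z}N\Big).
$$

This follows from the scalar inequality [10], with Doob's maximal inequality in place of Markov's, and a $\frac12$-net of size $5^D$.

**(G3) Shifts.** If $\mathbf P(G+a\in E)\ge p$, then

$$
\mathbf P(G\in E)\ge\exp\Big(-\big(|a|/\sqrt2+\sqrt{\log(2/p)}\big)^2\Big).
$$

Indeed, $\mathbf P(G\in E)=\mathbf E[1_{G+a\in E}\,e^{-a^\top G-|a|^2/2}]$, and $a^\top G>|a|\sqrt{2\log(2/p)}$ has probability at most $p/2$.

**(G4) Conditioning** [7, 8]. Let $A_1G,\dots,A_rG$ be linear measurements. Suppose each $A_i$ is a function of the earlier results and of randomness independent of $G$. Condition on that randomness and on all the results. Then the projection of $G$ onto $\bigcap_i\ker A_i$ is standard Gaussian on that space, and the complementary projection is determined. This follows by induction on $r$ from the independence of orthogonal Gaussian projections.
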